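# The Price of Coarse-to-Fine Sketching: A Worst-Case Factor of Four for Keeping the Scale Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Network sketching replaces a pre-trained filter by a sum of scaled binary tensors. The sum is built from coarse to fine, so each precision reuses part of the previous one. We ask how many terms such a process needs, given unlimited computation, to match the best $m$-term sketch for every $m$.

If the scale factors are kept and the binary tensors may be chosen afresh at each step, the worst-case factor is exactly 4. For every filter, $4m$ terms suffice. For every $\rho<4$, there are filters with $t$ weights on which any such process, for some $m$, misses the best $m$-term error by a factor $t^{\Omega(1)}$ throughout its first $\rho m$ terms. Averaged over many filters whose lengths may differ, the factor is asymptotically $e$.

If only the binary tensors are kept, the factor lies between the golden ratio and 4. If both are kept, it lies between 4 and $3+2\sqrt2$. The upper bounds are existence results, and the lower bounds need large $m$ and very large $t$.

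## 1. Introduction

Binary weights make convolutional networks cheaper to store and to run, but one bit per weight is often too crude. Guo, Yao, Zhao and Chen [1] therefore expand each filter as a sum of scaled binary tensors. They compare the process to a pencil drawing, in which an outline comes first and shading is added later.

Their direct algorithm keeps all earlier terms. Their refined algorithm keeps the binary tensors and refits the scale factors. They note that either ingredient could be refined. For a filter $W$ with $t$ weights, they prove that both algorithms reach squared error at most $(1-1/t)^m\|W\|^2$ with $m$ terms.

Both algorithms are greedy, and one may hope that a better selection rule would approach the optimal sketch at every precision. In this paper, we show that no rule can do so for all filters. A good outline may be almost useless for the finished drawing, and this can happen many times in the same filter.

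We call the unavoidable factor in the number of terms the *price* of a process. It is also the factor in sign bits per weight. Table 1 summarizes our bounds.

| What is kept | Example | Price |
|---|---|---|
| Scale factors | | exactly $4$ |
| Both, but terms may be switched off | | exactly $4$ |
| Both | Algorithm 1 of [1] | between $4$ and $3+2\sqrt2$ |
| Binary tensors | Algorithm 2 of [1] | between $(1+\sqrt5)/2$ and $4$ |

*Table 1. Worst-case prices for a single filter.*

The lower bounds are the main contribution. They allow arbitrary real scale factors and full knowledge of the filter.

Section 2 reviews earlier work. Section 3 defines the price and proves the upper bounds. Section 4 prepares the hard filters, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Related Works

At one fixed precision, the algorithms of [1] have been improved by alternating minimization [2] and by exact two-bit solutions [3]. AnyBCQ [4] serves several precisions by sharing binary tensors and refitting scale factors. Its authors observe a loss against fixed-precision models, attribute it to the sharing, and call for a rigorous analysis of their progressive expansion.

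In information theory, coarse-to-fine coding is known as successive refinement [5]. With unrestricted decoders and squared error, it loses little [6]. This theory has recently been used to motivate multi-precision additive codebooks [7]. In approximation theory, comparisons with the best $m$-term error are called Lebesgue-type inequalities, and are proved under conditions such as incoherence of the dictionary [8]. We know of no earlier lower bound above 1 for any price in Table 1.

The closest work is that of Chrobak, Kenyon, Noga and Young [9]. They obtain the factors 4 and $e$ for nested $k$-median solutions through *online bidding*. Our upper bounds use the same doubling strategies, and we use their lower bounds for bidding. Their reduction is free to design the facilities and the metric. Here the dictionary is fixed and only the weights can be chosen, so a different reduction is needed.

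That reduction draws on several known ideas. Lemma 1 is inspired by Bukh's use of incidence geometry to give 0/1 matrices an eigenvalue of nearly full multiplicity [10]. Lemma 2 applies the reverse Minkowski theorem [11]. Lemma 3 combines Kassabov's expanders [12], the passage from spectral gaps to dimension expanders [13], and a rank argument that goes back to Flanders [14].

## 3. Coarse-to-Fine Sketching

### 3.1. Measuring the Delay

We flatten a filter to a vector $W\in\mathbb R^t$. Its best $m$-term error is

$$\sigma_m=\min\Big\{\Big\|W-\sum_{i=1}^m a_iB_i\Big\|^2:\ a_i\in\mathbb R,\ B_i\in\{\pm1\}^t\Big\}.$$

This is nonincreasing in $m$. A *coarse-to-fine sketch* is a sequence $S_1,S_2,\dots$ of one of the following kinds. A superscript $(M)$ marks what may be chosen afresh at length $M$.

- **Direct:** $S_M=\sum_{i\le M}a_iB_i$.
- **Erasable:** $S_M=\sum_{i\in I^{(M)}}a_iB_i$, where $I^{(M)}\subseteq\{1,\dots,M\}$.
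- **Scale-keeping:** $S_M=\sum_{i\le M}a_iB_i^{(M)}$.
- **Basis-keeping:** $S_M=\sum_{i\le M}a_i^{(M)}B_i$.

A direct sketch is of all four kinds, and an erasable sketch is basis-keeping. For $K\ge1$, define the *delay*

$$D_K(m)=\min\{M:\ \|W-S_M\|^2\le K\sigma_m\},$$

with $\min\emptyset=\infty$. The *price* of a kind is the infimum of those $\rho$ for which, with some constant $K$, every filter has a sketch of that kind with $D_K(m)\le\rho m$ for all $m$.

### 3.2. Sketching by Doubling

**Theorem 1.**

*(a) Every filter has an erasable sketch and a scale-keeping sketch with $D_1(m)\le4m$ for all $m$. It also has a direct sketch with $D_1(m)\le(3+2\sqrt2)m$ for all $m$.*

*(b) Any $n$ filters have erasable sketches, and also scale-keeping sketches, whose delays $D_1(m)$ average at most $e^{1+1/n}m+\ln m+1$ for all $m$.*

*Proof.* Choose block sizes $b_s$. Block $s$ consists of an optimal $b_s$-term sketch, followed by one extra term whose scale factor is the sum of those of the block. An erasable sketch can switch off a finished block. A scale-keeping sketch can cancel it, by giving its terms the all-plus tensor and its extra term the all-minus tensor. In both cases,

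$$D_1(m)\le b_s+\sum_{u<s}(b_u+1)\qquad\text{whenever }b_s\ge m.$$

Take $b_s=2^s-1$ for $s\ge1$. If $2^{s-1}\le m<2^s$, the bound is less than $2^{s+1}\le4m$.

For a direct sketch, follow each optimal sketch by its negative instead. Put $r=1+\sqrt2$ and $b_s=\lfloor r^s\rfloor$ for $s\ge0$. If $r^{s-1}<m\le r^s$, the delay is at most $r^s(1+2/(r-1))=r^{s+1}<r^2m$.

For (b), filter $i\in\{0,\dots,n-1\}$ uses $b_s=\lfloor e^{s+i/n}\rfloor$ for $s\ge0$. Let $x_i$ be the first number $e^{s+i/n}$ that is at least $m$. The delay of filter $i$ is at most $x_ie/(e-1)+\ln m+1$. The $x_i$ are the $n$ smallest powers of $e^{1/n}$ that are at least $m$, so their average is at most $e^{1/n}(e-1)m$. ∎

### 3.3. The Role of Linear Decoding

If the bits could be decoded by an arbitrary lookup table, there would be no constant-factor loss for large $m$. To see this, note that an optimal $m$-term sketch rounds each weight to the nearest of at most $2^m$ levels. It is therefore determined by comparisons with fewer than $2^m$ thresholds.

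For every $m$, give each of these thresholds mass $2^{-m-1}m^{-2}$. The total mass is less than 1. Encode a weight by the binary digits of the mass at or below it. Two weights separated by a threshold for $m$ then differ within their first $\lceil m+1+2\log_2m\rceil$ digits, so these digits suffice to attain $\sigma_m$.

A lower bound must therefore use the linear form of a sketch, which is also what makes its convolutions cheap.

## 4. Constructing the Hard Filters

In this section $d$ is a large integer and $\ell=\lceil\ln d\rceil$. The parameters $\kappa,c,k,k'$ are fixed positive integers, and $\eta\in(0,1)$ is fixed. All statements hold for sufficiently large $d$, and $o(d)$ is uniform in everything except the fixed parameters.

Call a matrix *$c$-light* if its entries are nonnegative integers and all its row and column sums are at most $\ell^c$. Its operator norm is then at most $\ell^c$.

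The determinant of a lattice is its covolume in its span. The *height* of a subspace $U\subseteq\mathbb Q^r$ is $H(U)=\det(U\cap\mathbb Z^r)\ge1$. We normalize it as

$$h(U)=\frac{\ln H(U)}{d\ln\ell}.$$

We use the standard facts [15, Ch. I]

$$h(U^\perp)=h(U),\qquad h(U+U')+h(U\cap U')\le h(U)+h(U').\tag{1}$$

For an integer matrix $L$, we also have

$$H(LU)\le\max(1,\|L\|)^{\dim U}H(U).\tag{2}$$

Indeed, project $U\cap\mathbb Z^r$ orthogonally along $U\cap\ker L$. The result has determinant $H(U)/H(U\cap\ker L)$, and $L$ maps it injectively to an integer lattice spanning $LU$.

In particular, $h$ does not increase under coordinate projections or under intersections with coordinate subspaces.

### 4.1. Emulating Integer Coefficients

Our first lemma shows that, on suitably sparse inputs, large integer coefficients cost hardly more than binary ones.

**Lemma 1.** *Consider at most $\kappa$ matrices that are $c$-light and have the same number $r\le\kappa d$ of columns. There is a set $Z\subseteq\{0,1\}^r$, containing the unit vectors, with the following properties.*

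*(i) Every $y\in\{0,1\}^r$ is a sum of at most $\ell^{7c}$ elements of $Z$.*

*(ii) For each of the matrices $L$ and each real vector $\beta$, all numbers $\langle\beta,Ly\rangle$ with $y\in Z$ are subset sums of one list. The list consists of the entries of $-\beta$ and $o(d)$ further reals.*

*Proof.* Put $\theta=\ell^c$. Two column indices *conflict* if, in one of the matrices, their columns are nonzero in a common row. Each index has fewer than $\kappa\theta^2$ conflicts, so $\kappa\theta^2$ colors suffice to give conflicting indices different colors.

Take a prime $q\in[\ell\theta,2\ell\theta]$. Cut each color class into blocks of $q^2$ indices and at most one smaller block. Identify each block with a subset of the plane $\mathbb F_q^2$. Let $Z$ consist of the indicator vectors of the one-colored sets with at most one index in each block. Every $y$ splits into at most $\kappa\theta^2q^2\le\ell^{7c}$ such vectors, which proves (i).

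For (ii), write column $p$ of $L$ as $L_p=\sum_{i=1}^{\theta}L_{p,i}$, where the 0/1 vector $L_{p,i}$ marks the entries that are at least $i$. Let $E(p,i)$ be the set of indices in the block of $p$ that lie on the line of slope $i$ through $p$. Then

$$L_p=\sum_{i=1}^{\theta}\Big[\sum_{p'\in E(p,i)}L_{p',i}\Big]-\sum_{i=1}^{\theta}\ \sum_{p'\in E(p,i)\setminus\{p\}}L_{p',i}.$$

Each bracket depends only on a block and a line. The number of brackets is therefore at most $\theta q(r/q^2+\kappa\theta^2)=o(d)$.

Sum this identity over the support of $y\in Z$. Each bracket is used at most once. Two lines through $p$ meet only at $p$, so no index $p'$ occurs twice in the subtracted part. These indices all have the same color, so the subtracted part is a 0/1 vector. Taking the inner product with $\beta$ proves (ii). ∎

If all entries of a vector are subset sums of $b_1,\dots,b_p$, then the vector is exactly a $(p+1)$-term sketch, because

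$$\sum_i x_ib_i=\sum_i(2x_i-1)\frac{b_i}2+\frac12\sum_i b_i\qquad(x_i\in\{0,1\}).\tag{3}$$

### 4.2. Extracting a Subspace of Low Height

A sketch may assign signs to weights in an arbitrary, nonlinear way. We next extract linear structure from any such assignment. The tool is the reverse Minkowski theorem of Regev and Stephens-Davidowitz [11]:

> If every sublattice of a lattice $\Lambda$ of rank $p\ge1$ has determinant at least 1, then $\sum_{v\in\Lambda}e^{-\pi\tau^2\|v\|^2}\le3/2$, where $\tau=10(\log p+2)$.

**Lemma 2.** *Let $M+r\le\kappa d$, let $Z\subseteq\{0,1\}^r$ satisfy property (i) of Lemma 1, and let $g:Z\to\{0,\pm1\}^M$ be any map. The rational span of the vectors $(g(y),y)$ contains a subspace $G$ with $h(G)\le9\kappa c$ whose projection to $\mathbb Q^r$ has dimension $r-o(d)$.*

*Proof.* Let $\Lambda$ be the lattice generated by these vectors, and put $s=\ell^{7c+2}$. Choose a sublattice $\Lambda_0$ minimizing $\det\Lambda_0/s^{\operatorname{rank}\Lambda_0}$. The minimum exists because squared determinants are positive integers.

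Let $G$ be the rational span of $\Lambda_0$. Minimality gives $\Lambda_0=\Lambda\cap G$. Comparison with the zero lattice gives $H(G)\le\det\Lambda_0\le s^{\kappa d}$, so $h(G)\le9\kappa c$.

Let $\bar\Lambda$ be the orthogonal projection of $\Lambda$ along $G$. The preimage in $\Lambda$ of a sublattice $\Lambda'\subseteq\bar\Lambda$ has determinant $\det\Lambda_0\cdot\det\Lambda'$. By minimality, $\det\Lambda'\ge s^{\operatorname{rank}\Lambda'}$. The reverse Minkowski theorem therefore applies to $s^{-1}\bar\Lambda$ with $\tau=O(\ell)$. Hence $\bar\Lambda$ has at most $\frac32e^{O(d/\ell^2)}=2^{o(d)}$ points of squared norm at most $\kappa d\,\ell^{14c}$. This count is trivial if $\bar\Lambda=0$.

By (i), each $y\in\{0,1\}^r$ is the second component of a point of $\Lambda$ whose entries are at most $\ell^{7c}$ in absolute value. By the count above, $2^{r-o(d)}$ of these points lie in one coset of $G$. Their second components lie in one coset of the projection of $G$. An affine space of dimension $p$ contains at most $2^p$ points of $\{0,1\}^r$, and the result follows. ∎

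### 4.3. Avoiding All Subspaces of Low Height

We now construct a light matrix whose image is nearly in general position with respect to every subspace of low height.

**Lemma 3.** *Given $k<k'$, $c$ and $\eta$, there is an integer $c'$ such that the following holds for all large $d$. Some $c'$-light $k'd\times kd$ matrix $C$ of full column rank satisfies*

$$\dim(T\cap\operatorname{im}C)\le\max\{0,\ \dim T-(k'-k)d\}+\eta d$$

*for every subspace $T\subseteq\mathbb Q^{k'd}$ with $h(T)\le c$.*

*Proof.* Put $r=k'd$.

*Step 1: a bounded list of permutations.* We find $r\times r$ permutation matrices $P_1,\dots,P_J$, with $J$ independent of $d$, such that

$$\dim U,\ \dim U'\ge\eta d/2\quad\Longrightarrow\quad P_iU\not\perp U'\ \text{ for some }i\tag{4}$$

for all subspaces $U,U'\subseteq\mathbb R^r$.

Kassabov [12] proved that the symmetric groups have generating sets of bounded size whose Cayley graphs form an expander family. The lazy random walks on these graphs thus have a uniform spectral gap. List all walks of a sufficiently large constant length. In every orthogonal representation, the average over this list is within $\zeta=\eta/(4k')$, in operator norm, of the average over the group.

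Apply this to conjugation of $r\times r$ matrices. We may assume that $U$ and $U'$ have dimension $u=\lceil\eta d/2\rceil$. Let $\Pi$ and $\Pi'$ be the orthogonal projections onto them. The group average of $P\Pi P^\top$ is positive semidefinite, and it acts on $\mathbf 1^\perp$ as a scalar that is at least $(u-1)/r$. Therefore

$$\frac1J\sum_i\operatorname{tr}(P_i\Pi P_i^\top\Pi')\ge\frac{(u-1)^2}{r}-\zeta u>0,$$

which proves (4).

*Step 2: the generic rank.* For $x\in\mathbb R^J$, let $C(x)$ consist of the first $kd$ columns of $\sum_i x_iP_i$. Fix $T$, and let $Q$ be the orthogonal projection onto the real space $T^\perp$. Choose $x^*$ maximizing the rank $s$ of $QC(x^*)$. We claim that

$$s\ge\min\{kd,\ r-\dim T\}-\eta d/2.\tag{5}$$

Suppose not. Then the kernel of $QC(x^*)$, viewed inside $\mathbb R^r$, has dimension at least $\eta d/2$. So does the orthogonal complement of its image in $T^\perp$. By (4), they contain vectors $v$ and $v'$, respectively, with $\langle v',P_iv\rangle\ne0$ for some $i$.

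In bases adapted to the kernel and the image, border the invertible $s\times s$ block by $v$ and $v'$, and increase $x_i^*$ by $\epsilon$. The bordered determinant is a nonzero multiple of $\epsilon$, plus $O(\epsilon^2)$. This contradicts the maximality of $s$.

*Step 3: one integer point for all $T$.* Define constants $b_0=c+1$ and, for $1\le i\le J$,

$$p_i=\lceil2Jb_{i-1}/\eta\rceil,\qquad b_i=b_{i-1}+k'(p_i+1).$$

Put $\theta_i=\ell^{p_i}$ and $C=C(\theta)$. This matrix does not depend on $T$, and it is $(p_J+1)$-light. Since $\theta_J>\sum_{i<J}\theta_i$, the matrix $\sum_i\theta_iP_i$ is invertible. Hence $C$ has full column rank.

Let the columns of $A$ be a basis of $T\cap\mathbb Z^r$. The matrix $[A\mid C(x)]$ has a minor $f(x)\not\equiv0$ of order $\dim T+s$ that uses all columns of $A$. Write $\|f\|_1$ for the sum of the absolute values of its coefficients. By the Cauchy–Binet formula, every maximal minor of $A$ is at most $H(T)$ in absolute value. Expanding $f$ in the other $s$ columns gives

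$$\|f\|_1\le J^sH(T)\le\ell^{b_0d}.$$

Set $f_0=f$. Suppose that $f_{i-1}\in\mathbb Z[x_i,\dots,x_J]$ is nonzero and $\|f_{i-1}\|_1\le\ell^{b_{i-1}d}$. Let $\mu_i$ be the exact power of $x_i-\theta_i$ that divides it. Then $\theta_i^{\mu_i}$ divides the coefficients of the lowest power of $x_i$ that occurs in $f_{i-1}$. Consequently,

$$\mu_i\le b_{i-1}d/p_i\le\eta d/(2J).$$

Let $f_i\ne0$ be the coefficient of $(x_i-\theta_i)^{\mu_i}$ in the Taylor expansion of $f_{i-1}$. All degrees are at most $r$, so $\|f_i\|_1\le(1+\theta_i)^r\|f_{i-1}\|_1\le\ell^{b_id}$. This continues the induction.

Thus $f$ has a nonzero Taylor coefficient at $\theta$ of total order at most $\eta d/2$. The determinant of a polynomial matrix vanishes at a point to order at least its corank there. Hence

$$\dim(T+\operatorname{im}C)\ge\dim T+s-\eta d/2.$$

Together with (5) and $\dim\operatorname{im}C=kd$, this proves the lemma. ∎

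### 4.4. A Chain of Subspaces and Its Geometry

Fix integers $0<k_1<\dots<k_N\le\kappa$, and put

$$m_j=k_jd,\qquad \hat m_j=\lfloor(k_j+\eta)d\rfloor.$$

We work downwards from $c_N=1$. Given $c_{j+1}$, apply Lemma 3 with $k=k_j$, $k'=k_{j+1}$ and $c=11\kappa Nc_{j+1}$. Call the resulting matrix $C_j$, and set $c_j=c_{j+1}+c'$. For $i\le j$, define

$$L_{i,j}=C_{j-1}\cdots C_i,\qquad V_j=\operatorname{im}L_{j,N},$$

where $L_{j,j}$ is the identity. The $m_j\times m_i$ matrix $L_{i,j}$ is injective and $c_i$-light. We obtain a chain $V_1\subset\dots\subset V_N=\mathbb Q^{m_N}$ with $\dim V_j=m_j$.

For $j<N$, every $T\subseteq\mathbb Q^{m_N}$ with $h(T)\le10\kappa Nc_{j+1}$ satisfies

$$\dim(T\cap V_j)\le\max\{0,\ \dim(T\cap V_{j+1})-(m_{j+1}-m_j)\}+\eta d.\tag{6}$$

Indeed, the preimage of $T$ under $L_{j+1,N}$ is $(L_{j+1,N}^\top T^\perp)^\perp$. By (1) and (2), it has $h\le11\kappa Nc_{j+1}$, so Lemma 3 applies to it.

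Informally, $V_j$ is the $j$th outline. Lemma 1 lets a sketch designed for one precision draw it with $\hat m_j$ terms. Lemma 2 forces the finer drawings to be built from subspaces of low height. By (6), such a subspace cannot contain most of $V_j$ unless it already contains most of $V_{j+1}$.

## 5. Lower Bound Results

### 5.1. Keeping the Scale Factors

A *bid set* is a sequence of integers $0<j_1<\dots<j_p=N$. Its cost at $i\in\{1,\dots,N\}$ is $\operatorname{cost}(i)=j_1+\dots+j_s$, where $j_s$ is the first bid that is at least $i$. We use the following result [9, Theorem 4(b)]:

> For every $\rho'<4$ there is an $N$ such that every bid set has $\operatorname{cost}(i)>\rho'i$ for some $i$. For every $\rho'<e$ there is an $N$ such that every random bid set has $\mathbb E\operatorname{cost}(i)>\rho'i$ for some $i$.

**Theorem 2.** *Consider sketches that are scale-keeping or erasable. These include all direct sketches.*

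*(a) For every $\rho<4$ there is a $\gamma>0$ with the following property. For every $m_0$, there are filters of arbitrarily large size $t$ on which every such sketch has $D_{t^\gamma}(m)>\rho m$ for some $m\ge m_0$.*

*(b) For every $\rho<e$ and every $n$, the same holds for the average delay of any $n$ such sketches of the filter.*

*Proof.* For (a), put $n=1$. We may assume $\rho\ge1$. Choose $\rho'>\rho$ below 4 or $e$, respectively, and take $N\ge2$ from the bidding result. Choose $\eta\in(0,1)$ with $(4+2N^2)\eta\le\rho'-\rho$. Build the chain of Section 4.4 with $k_j=j$, $\kappa=9nN$ and a large fixed $d\ge m_0$. Put $\gamma=1/N$ and $K=t^\gamma$.

*Step 1: the filter.* Let $Z_i\subseteq\{0,1\}^{m_i}$ be given by Lemma 1 for the matrices $L_{i,i},\dots,L_{i,N}$, with $c=c_i$. Choose $\alpha\in\mathbb R^{m_N}$ with entries linearly independent over $\mathbb Q$. For a large integer $\lambda$, the filter contains $\lambda^{N-i}$ copies of each weight

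$$w(i,y)=\langle\alpha,L_{i,N}y\rangle,\qquad 1\le i\le N,\ y\in Z_i.$$

As $\lambda\to\infty$, we have $t=\Theta(\lambda^{N-1})$, and so $K=o(\lambda)$.

For $i\le j$ we have $w(i,y)=\langle\beta,L_{i,j}y\rangle$, where $\beta=L_{j,N}^\top\alpha$ does not depend on $i$. By Lemma 1, all these weights are subset sums of one list of $m_j+o(d)$ reals. Represent the other weights by the empty sum. Then (3) gives

$$\sigma_{\hat m_j}\le\Gamma\lambda^{N-j-1},\qquad\text{where }\Gamma=\sum_{i,y}w(i,y)^2.\tag{7}$$

Suppose that $n$ sketches have average delay at most $\rho\hat m_j$ at every $\hat m_j$. Fix one of them and put $M_j=D_K(\hat m_j)$. Then $M_1\le\dots\le M_N\le8nNd$, so $M_j+m_j\le\kappa d$. We shall extract a bid set from this sketch.

*Step 2: exact equations.* By (7), $S_{M_j}$ has squared error at most $K\Gamma/\lambda$ on some copy of $w(j,y)$. Let $a\in\mathbb R^{M_N}$ be the vector of scale factors. We obtain vectors $g_j(y)\in\{0,\pm1\}^{M_j}$, padded with zeros when needed, such that $a$ solves the system

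$$\langle a,g_j(y)\rangle=w(j,y),\qquad1\le j\le N,\ y\in Z_j,\tag{8}$$

with squared error at most $K\Gamma/\lambda$ in each equation.

Since $d$ is fixed, only finitely many systems (8) can arise. Each inconsistent one has residual bounded away from zero. For large $\lambda$, our system is therefore consistent. From now on, $a$ denotes an exact solution.

*Step 3: relations of low height.* Apply Lemma 2 to $g_j$. Map the resulting subspace into $\mathbb Q^{M_N}\times\mathbb Q^{m_N}$ by $(g,y)\mapsto(g,L_{j,N}y)$, and call the image $G_j$. By (2), $h(G_j)\le10\kappa c_j$.

For $M\le M_N$, define

$$R_j(M)=\{(g,v)\in G_j+\dots+G_N:\ g\text{ is supported on the first }M\text{ coordinates}\},$$

and put $R_{N+1}(M)=0$. Let $T_j(M)$ be the projection of $R_j(M)$ to $\mathbb Q^{m_N}$. By (1) and (2), $h(T_j(M))\le10\kappa Nc_j$.

Put $\nu_j(M)=\dim\big(R_j(M)/R_{j+1}(M)\big)$. For $M\le M'$, this quotient embeds into the corresponding quotient for $M'$. Hence $\nu_j$ is nondecreasing in $M$.

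By (8), every $(g,v)\in R_1(M)$ satisfies $\langle a,g\rangle=\langle\alpha,v\rangle$. By the choice of $\alpha$, $g=0$ forces $v=0$. Therefore

$$\sum_{j=1}^N\nu_j(M)=\dim R_1(M)\le M.\tag{9}$$

*Step 4: every precision pays for a bid.* Fix $i$, and evaluate all quantities at $M=M_i$. Define

$$\delta_j=m_j-\dim(T_j\cap V_j)\quad(j\le N),\qquad\delta_{N+1}=\infty.$$

Since $G_i\subseteq R_i(M_i)$, Lemma 2 gives $\delta_i\le\eta d$.

The subspace $T_{j+1}$ has codimension at most $\nu_j$ in $T_j$. Applying (6) to $T_{j+1}$ gives

$$m_j-\delta_j\le\nu_j+\max\{0,\ m_j-\delta_{j+1}\}+\eta d.$$

This also holds for $j=N$, because $T_{N+1}=0$. Equivalently,

$$\min\{m_j,\delta_{j+1}\}\le\delta_j+\nu_j+\eta d.$$

Let $b(i)$ be the first $j\ge i$ with $\delta_{j+1}\ge m_j$. Summing the last inequality from $i$ to $b(i)$ gives

$$\sum_{j=i}^{b(i)}\nu_j(M_i)\ge\big(b(i)-2N\eta\big)d.\tag{10}$$

*Step 5: the bids add up.* Put $j_0=0$ and $j_s=b(j_{s-1}+1)$, until $N$ is reached. Suppose that $j_{s-1}<i\le j_s$. The intervals $(j_{u-1},j_u]$ with $u\le s$ are disjoint, and $M_{j_{u-1}+1}\le M_i$ for each of them. Thus (9), (10) and monotonicity give

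$$M_i\ge\big(\operatorname{cost}(i)-2N^2\eta\big)d.$$

Choose one of the $n$ sketches uniformly at random. For every $i$, its bid set satisfies

$$\mathbb E\operatorname{cost}(i)\le\rho(i+\eta)+2N^2\eta\le\rho'i.$$

In case (a) the bid set is deterministic. In both cases this contradicts the choice of $N$. ∎

Part (b) applies to a layer made of $n$ copies of the hard filter, where the sketches may have different lengths. Pooling the error does not help. If the layer's total error is within a constant $K$ of $n\sigma_m$, then each filter's error is within a factor $nK$ of $\sigma_m$. With Theorem 1(b), the factor for layers is therefore $e$ in the limit of large $n$ and $m$.

### 5.2. Keeping the Binary Tensors

When the scale factors are refitted, the precisions no longer share a solution of (8). We use the transposed construction instead. Put $\varphi=(1+\sqrt5)/2$.

**Theorem 3.** *For every $\rho<\varphi$ there is a $\gamma>0$ with the following property. For every $m_0$, there are filters of arbitrarily large size $t$ on which every basis-keeping sketch has $D_{t^\gamma}(m)>\rho m$ for some $m\ge m_0$.*

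*Proof.* We may assume $\rho\ge1$. Choose a rational $\xi$ with $\rho+1<\xi<\varphi+1$. Then $\xi/(\xi-1)>\varphi$. Hence there is a geometric progression of positive integers $k_1,\dots,k_N$, with ratio $\xi$, such that $\sum_jk_j>\rho k_N$. Choose $\eta\in(0,1)$ so small that

$$\rho(k_j+\eta)+\eta\le k_{j+1}-k_j\quad(j<N),\qquad\sum_jk_j-N\eta>\rho(k_N+\eta).\tag{11}$$

Build the chain with $\kappa=5k_N$ and a large fixed $d\ge m_0$. Put $\gamma=4^{-N}$ and $K=t^\gamma$. Asymptotic notation in this proof refers to an integer $\lambda\to\infty$.

*Step 1: the filter.* Let $Z_i\subseteq\{0,1\}^{m_N}$ be given by Lemma 1 for the matrices $L_{j,N}^\top$ with $j\ge i$, and with $c=c_i$. Put $X_j=\{(i,y):i\le j,\ y\in Z_i\}$. For each $j$, choose $\alpha_j\in\mathbb R^{m_j}$ with entries linearly independent over $\mathbb Q$. Define

$$u_j(i,y)=\langle L_{j,N}\alpha_j,y\rangle,\qquad\epsilon_j=\lambda^{-4^j}.$$

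For each $(i,y)\in X_N$, the filter contains $\epsilon_i/\epsilon_N$ copies of $\sum_{k=1}^N\epsilon_ku_k(i,y)$. Thus $t\to\infty$ and $K=O(\lambda)$.

The truncated sum over $k\le j$ has the form $\langle\beta,L_{j,N}^\top y\rangle$. By Lemma 1 and (3), some $\hat m_j$-term sketch equals it on $X_j$ and vanishes elsewhere. Hence

$$\sigma_{\hat m_j}=O(\epsilon_{j+1}/\epsilon_N).$$

Suppose that a basis-keeping sketch has $M_j:=D_K(\hat m_j)\le\rho\hat m_j$ for every $j$.

*Step 2: exact equations.* For $j\ge i$, the mean squared error of $S_{M_j}$ on the copies of $(i,y)$ is

$$O(K\epsilon_{j+1}/\epsilon_i)=O(\lambda\epsilon_j^3)=o(\epsilon_j^2).$$

By Markov's inequality, a single copy has error $o(\epsilon_j)$ for all $j\ge i$ simultaneously. Let $F(i,y)\in\{\pm1\}^{M_N}$ list the entries of the binary tensors at this copy.

Let $U_j$ be the real span of the first $M_j$ coordinates of $F$, viewed as functions on $X_j$. On $X_j$, the function $\sum_{k\le j}\epsilon_ku_k$ is at distance $o(\epsilon_j)$ from $U_j$. If $k\le j$ were the first index with $u_k\notin U_j$, this distance would be $\Omega(\epsilon_k)$, since only finitely many spaces $U_j$ can arise. Hence $u_j\in U_j$ for large $\lambda$.

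By the choice of $\alpha_j$, a rational vector orthogonal to $u_j$ is orthogonal to every function $(i,y)\mapsto\langle v,y\rangle$ with $v\in V_j$. Since $U_j$ is defined over $\mathbb Q$, it contains all these functions. We can therefore choose linear maps $\psi_j:V_j\to\mathbb Q^{M_j}\subseteq\mathbb Q^{M_N}$ with

$$\langle\psi_jv,F(i,y)\rangle=\langle v,y\rangle\qquad\text{for }(i,y)\in X_j.\tag{12}$$

Each $\psi_j$ is injective, because $Z_1$ contains the unit vectors.

*Step 3: the images are nearly independent.* Fix $j<N$. For $y\in Z_{j+1}$, let $g(y)$ consist of the first $M_j$ entries of $F(j+1,y)$. Let $G\subseteq\mathbb Q^{M_j}\times\mathbb Q^{m_N}$ be given by Lemma 2, and let $T$ be the projection of $G^\perp$ to $\mathbb Q^{m_N}$. Then $h(T)\le9\kappa c_{j+1}$. Since $\dim G\ge m_N-\eta d$, (11) gives

$$\dim T\le M_j+\eta d\le m_{j+1}-m_j.$$

By (6), $\dim(T\cap V_j)\le\eta d$.

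Now suppose that $\psi_jv=\sum_{k>j}\psi_kv_k$, with $v\in V_j$ and $v_k\in V_k$. Pairing with $F(1,y)$ for the unit vectors $y$, and using (12), gives $v=\sum_{k>j}v_k$. Pairing with $F(j+1,y)$ then gives $\langle\psi_jv,g(y)\rangle=\langle v,y\rangle$ for all $y\in Z_{j+1}$. Thus $(\psi_jv,-v)\in G^\perp$, and so $v\in T\cap V_j$.

It follows that $\psi_jV_j$ meets $\sum_{k>j}\psi_kV_k$ in dimension at most $\eta d$. Consequently, by (11),

$$M_N\ge\dim\sum_j\psi_jV_j\ge\sum_jm_j-N\eta d>\rho\hat m_N,$$

a contradiction. ∎

## 6. Conclusions

We have measured how far any selection rule can improve coarse-to-fine network sketching in the worst case. Keeping the scale factors costs exactly a factor of 4 for one filter, and asymptotically $e$ for a layer with uneven lengths. No variant of the direct algorithm of [1] can guarantee a factor below 4, and no variant of the refined algorithm can guarantee a factor below the golden ratio.

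We have not determined the exact prices of direct and basis-keeping sketches, which remain in $[4,\,3+2\sqrt2]$ and $[\varphi,\,4]$. Our upper bounds use optimal sketches as building blocks and are not efficient algorithms. Our hard filters are far larger than practical ones, so the results rule out universal guarantees but do not predict the loss on trained networks at two or three bits.
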